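# The Limits of Bounded-Width Dominance Pruning for Submodular Path Search

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dominance pruning attacks constrained path search with a monotone submodular objective by growing partial paths from the source and storing only some of them at each node. We determine how accurate it can be when the number stored per node does not depend on the size of the graph. We consider *forward searches*, which on a layered graph choose what to store without seeing the objective on later layers. Let $c$ bound the number of intermediate nodes of a feasible path. We prove that every such search has worst-case approximation ratio $\Omega(c/\log c)$. This holds even if it is randomized and computationally unbounded, and the number of paths per node is an arbitrary function of $c$. The bound is tight: a deterministic search with $O(c^{1.59})$ paths per node attains it. For coverage objectives the optimal ratio is $\Theta(\sqrt c)$, attained with $O(c^4)$ paths per node. The hard instances have size at least exponential in $c$.**

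## I. Introduction

Constrained path search with submodular maximization (CPS-SM) asks for a source-to-target path that respects a budget and maximizes a submodular function of its nodes. Chen et al. [1] approach it with *labels*, which are partial paths stored at their end nodes. Their algorithm SDD extends labels in order of budget and discards a label when a stored one "$\alpha$-dominates" it. Its approximation ratio is at most $\alpha^c$, but it may store exponentially many labels. Their heuristic CBFS stores at most $\beta$ labels per node and has no guarantee.

It is natural to hope that a better dominance rule combines a good ratio with a label bound that is independent of the graph size. The baseline is a path through the most valuable reachable node, which has ratio $c+2$.

**Example 1.** *Two equally long routes reach a node, one through a park and one through a museum. A deterministic search keeps one of them. If the next node offers the attraction it kept, the search collects one keyword where two were possible. A search with two labels escapes this trap by keeping both routes.*

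In general, a search with many labels can keep a diverse set of them. We show that for general submodular functions this gains only a logarithmic factor over the baseline.

Our hard instances consist of many *lines* that cross at junctions. A path that stays on one line has value $\Omega(c)$. A path that changes line at every junction has value $O(\log c)$. The search cannot tell which lines will remain valuable, so all its labels are forced to keep changing line. The main difficulty is to build a submodular function with this behavior.

**Contributions.** The *width* of a search is its number of labels per node. All objectives are monotone, and forward searches are defined in Section III.

1. A forward search whose width depends only on $c$ has ratio at least $c/(8\log c+10)$, even if it is randomized (Theorem 1). For deterministic local rules such as SDD, a better ratio on $n$-node graphs requires width $n^{\Omega(1/c)}$ as $n$ grows (Theorem 2).
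2. A deterministic forward search of width $O(c^{1.59})$ has ratio $O(c/\log c)$ on all directed graphs with positive edge budgets (Theorem 3).
3. For coverage functions, which include both applications in [1], the corresponding optimal ratio is $\Theta(\sqrt c)$ (Theorems 4 and 5).

The lower bounds need no complexity assumption. They are worst-case statements about very large graphs, and they do not conflict with the good accuracy measured in [1].

## II. Related Work

Chekuri and Pál [2] gave a logarithmic approximation for CPS-SM in quasi-polynomial time. In polynomial time, Rohwedder and Zenklusen [3] obtained ratio $O(n^\varepsilon)$, and Rohwedder [4] obtained $2^{O(\sqrt{\log n\log\log n})}$. Belgi and Nutov [5] recently reached $O(\log c)$, using a search over polynomially many stored histories.

Our algorithms do not improve on that ratio. Their role is to show that our lower bounds are exact. Together with [5], Theorem 1 gives an exponential gap between polynomial-time algorithms and forward searches of graph-independent width. The known hardness of CPS-SM itself is only $\log^{1-\varepsilon}$, and it is conditional [2].

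Width lower bounds for models of dynamic programming appear in [6], and one-way lower bounds for cardinality-constrained submodular maximization appear in [7]. Makarychev et al. [8] give a counterexample to a one-label Dijkstra algorithm for $\ell_p$ shortest paths. Representative families [9] allow lossless pruning, with size depending only on the solution size, for special objectives such as one keyword per node. Our results exclude an analogue for general keyword sets. We know of no earlier lower bound for CPS-SM that covers all pruning rules of a given width.

We use several known ideas. Our function is a Dilworth truncation [10], and the inequality in Lemma 1 is the one that defines strong hyperbolicity [11]. Submodularity of diameter-like set functions is studied in [12], and truncated functions on sparse set systems were used for lower bounds in [13]. Our graph follows the recursion of Descartes [14], with the high-girth hypergraphs of Erdős and Hajnal [15]. Algorithm 1 shares its prefix-then-suffix recursion with [2] and [4], and Algorithm 2 uses Maurey's sampling argument [16].

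## III. Problem Formulation

Let $G=(V,E)$ be a directed graph with $n$ nodes and positive edge budgets $b(u,v)$. Paths may repeat nodes, and $PQ$ denotes concatenation. The objective $f:2^V\to\mathbb R_{\ge0}$ is monotone and submodular, has $f(\emptyset)=0$, and is given by a value oracle. We identify a path with its node set inside $f$, and write $f(X\mid Y)=f(X\cup Y)-f(Y)$. Logarithms have base 2.

**Definition 1. CPS-SM.** *Given $\langle v_s,v_t,\Delta\rangle$, a path from $v_s$ to $v_t$ is feasible if its total budget is at most $\Delta$. The goal is a feasible path $P$ maximizing $f(P)$. The maximum is $\mathrm{OPT}$.*

Let $c\ge3$ bound the number of intermediate nodes of a feasible path, counting repetitions. Let $\mu$ be the largest value $f(\{v\})$ of a node on a feasible path. We assume that a feasible path exists and that $\mu>0$. Then
$$\mu\le \mathrm{OPT}\le(c+2)\mu .$$
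Algorithms are given $c$ and $\mu$. The latter is easily computed from two shortest-path trees. The *ratio* of an algorithm is the worst case of $\mathrm{OPT}$ divided by its expected value.

**Definition 2. Layered Instance.** *The nodes lie in layers $0,\dots,\ell$, with only $v_s$ in layer $0$ and only $v_t$ in layer $\ell\le c+1$. Every edge goes to the next layer and has budget $1$, and $\Delta=\ell$.*

**Definition 3. Forward Search.** *A forward search of width $\beta$ stores paths from $v_s$, called labels, subject to two rules.*

*(a) Every label other than $\langle v_s\rangle$ extends a label by one edge. In total, at most $\beta$ labels are stored at each node other than $v_t$. The output is a feasible label at $v_t$.*

*(b) On a layered instance, the labels in layer $i$ are determined by $G$, $c$, $\mu$, the random bits, and the values of $f$ on subsets of layers $0,\dots,i$.*

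*The search is local if, in (b), the labels at $v$ depend on $f$ only through the nodes that can reach $v$.*

Thus a forward search may inspect the whole graph, compare any number of labels at once, and use unlimited time. SDD with a fixed tie-breaking order and a cap on its label lists is a local forward search. It remains one if $\alpha$-dominance is replaced by any other test on the labels at a node. The algorithms OSDD and CBFS of [1] are not covered, because they can use objective values from later layers.

## IV. A Tree-Like Submodular Function

Fix an integer $h\ge2$.

**Definition 4. Track Graph.** *A track graph has layers $1,\dots,2h-1$, with edges directed from each layer to the next. Its underlying undirected graph has no cycle shorter than $4h^2$. Nodes in odd layers are sites, and nodes in even layers are junctions.*

*A turn is a pair of distinct edges with a common node. Some turns that consist of an edge into a junction and an edge out of it are declared straight. A line is a directed path from the first layer to the last that goes straight at every junction. A zigzag is a directed path with no straight turn.*

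For each pair of nodes $a,b$, fix a shortest undirected path between them and put
$$d(a,b)=\frac{\text{number of edges}}{2h}+\frac{\text{number of straight turns}}{2},\qquad W(a,b)=2^{d(a,b)} .$$
If there is no such path, both quantities are infinite. Write $W(X,Y)=\sum_{a\in X,\,b\in Y}W(a,b)$. For a nonempty set $C$ of sites, let
$$q(C)=W(C,C),\qquad g(C)=\min\{h/2,\ 1+\log q(C)\}.$$
The function $g$ is a smoothed diameter. For any set $S$ of sites, define
$$F(S)=\min\Big\{\sum_i g(C_i): C_1,C_2,\dots\text{ partition }S\text{ into nonempty sets}\Big\}.$$

**Lemma 1.** *Let $x,y,i,j$ be nodes, not necessarily distinct, of a subtree whose paths are the unique shortest paths between their ends. Then*
$$W(x,y)W(i,j)\le W(x,i)W(y,j)+W(x,j)W(y,i).$$

*Proof.* Suppose first that the paths from $x$ to $y$ and from $i$ to $j$ share an edge. After swapping $i$ and $j$ if necessary, they traverse it in the same direction. Exchanging their parts after this edge gives the paths from $x$ to $j$ and from $i$ to $y$. Together these use the same edges and turns as before. Hence $W(x,y)W(i,j)=W(x,j)W(y,i)$.

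Otherwise, let $p$ and $p'$ be the mutually closest nodes of the two paths, with $p=p'$ if they meet. Cutting a path at one node loses at most one turn, so
$$d(x,y)+d(i,j)\le d(x,p)+d(y,p)+d(i,p')+d(j,p')+1 .$$
For $a\in\{x,y\}$ and $b\in\{i,j\}$, the path from $a$ to $b$ passes through $p$ and then $p'$. Hence $d(a,b)\ge d(a,p)+d(b,p')$. It follows that $W(x,y)W(i,j)$ is at most twice each of the two products on the right. Averaging these two bounds proves the claim. ∎

**Lemma 2.** *If $C\cap C'\ne\emptyset$, then $g(C\cup C')+g(C\cap C')\le g(C)+g(C')$.*

*Proof.* The function $g$ is monotone and at most $h/2$. This settles the case where $g(C)$ or $g(C')$ equals $h/2$.

Otherwise $d<h/2$ within each of the two sets. So all of $C\cup C'$ lies fewer than $h^2$ edges from a node $z\in C\cap C'$. Consider the breadth-first tree from $z$ of depth $h^2-1$. Its paths have fewer than $2h^2$ edges, so by the girth condition they are unique shortest paths. Lemma 1 therefore applies.

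Put $I=C\cap C'$, $X=C\setminus C'$ and $Y=C'\setminus C$. Summing Lemma 1 over $x\in X$, $y\in Y$ and $i,j\in I$ gives
$$W(X,Y)\,q(I)\le 2\,W(I,X)\,W(I,Y).$$
Let $a=q(C)-q(I)\ge2W(I,X)$ and $a'=q(C')-q(I)\ge2W(I,Y)$. Then $2W(X,Y)q(I)\le aa'$, and so
$$q(C\cup C')\,q(I)=\big(q(I)+a+a'+2W(X,Y)\big)\,q(I)\le\big(q(I)+a\big)\big(q(I)+a'\big)=q(C)\,q(C').$$
Taking logarithms completes the proof. ∎

**Lemma 3.** *$F$ is monotone and submodular, with $F(\emptyset)=0$ and $F\le h/2$. A single site has value $1$. The sites of a line have value $h/2$, and the sites of a zigzag have value at most $2+2\log h$.*

*Proof.* Restricting a partition to a subset does not increase its cost, so $F$ is monotone. The values of the empty set and of single sites are immediate, and the one-part partition gives $F\le h/2$.

For submodularity, take optimal partitions of $S$ and $S'$ and pool their parts. While two members intersect and neither contains the other, replace them by their union and intersection. By Lemma 2 the cost does not increase. The number of members containing each site is unchanged, and $\sum|C|^2$ increases, so the process ends.

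At the end, any two members are disjoint or nested. One copy of each maximal member gives a partition of $S\cup S'$, and the remaining members partition $S\cap S'$. Hence $F(S\cup S')+F(S\cap S')\le F(S)+F(S')$.

Directed paths have fewer than $2h$ edges, so they are unique shortest paths. If $C$ is a set of $k$ sites on a line, its first and last sites have $d\ge(k-1)/2$. Thus $g(C)\ge k/2$, and every partition of the $h$ sites of the line costs at least $h/2$.

Any two sites on a zigzag have $d<1$. Its set of sites therefore has $q\le2h^2$, and the one-part partition costs at most $2+2\log h$. ∎

## V. Lower Bound for Submodular Functions

Fix $c$ and $\beta$, and let $h=\lceil c/2\rceil$. We need a track graph in which lines greatly outnumber junctions.

**Lemma 4.** *For positive integers $M$ and $\rho$, there is a bipartite graph with nonempty sides $U,U'$ and no cycle shorter than $4h^2$, such that $|U'|\ge\rho|U|$ and every vertex of $U'$ has degree $M$.*

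*Proof.* Take $|U|=N=(2\rho M^2)^{2h^2}$ and $|U'|=2\rho N$. Join each vertex of $U'$ to an independent random $M$-subset of $U$. The expected number of cycles of length $2k$ is at most
$$(2\rho N)^kN^k(M/N)^{2k}=(2\rho M^2)^k .$$
So in some outcome there are at most $N$ cycles shorter than $4h^2$. Delete one vertex of $U'$ from each of them. ∎

**Construction.** Let $H_1$ be a single site. Suppose $H_j$ has $M$ sites in its first layer. Take the graph $\Gamma$ of Lemma 4 with $\rho=\beta h^2$, and drop its isolated vertices. Build $H_{j+1}$ as follows.

- Each vertex of $U'$ becomes a copy of $H_j$, called a *child*. Its $M$ edges in $\Gamma$ are matched with the $M$ first-layer sites of that child.
- Each vertex of $U$ becomes a junction, called a *top junction*.
- For each edge of $\Gamma$, with junction $u$ and matched site $a$, add a new first-layer site $a'$ and edges $a'\to u\to a$. Declare this turn straight.

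The new sites have degree one. So a cycle that is not inside one child becomes a closed trail of $\Gamma$ when the children are contracted, and it has length at least $4h^2$. By induction, $H_h$ is a track graph.

**Theorem 1.** *For every $c\ge3$, every $\beta\ge1$ and every randomized forward search of width $\beta$, there is a layered instance on which its ratio is at least $c/(8\log c+10)$.*

*Proof.* Join $v_s$ to the first layer of $H_h$, and join the last layer to $v_t$. Put $Z_1=H_h$, and let $Z_{i+1}$ be a uniformly random child of $Z_i$ for $i<h$. Call the first-layer sites of $Z_1,\dots,Z_h$ *live*, and let $L$ be the set of live sites. Define $f(S)=F(S\cap L)$, which is monotone and submodular.

The graph $Z_h$ is a single site. Following straight turns backward from it gives a line whose sites are all live. By Lemma 3, $\mathrm{OPT}=h/2$ and $\mu=1$ for every outcome.

Fix the random bits of the search. On layers up to $2i$, the function $f$ depends only on $Z_1,\dots,Z_i$. These therefore determine the labels at the top junctions of $Z_i$.

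Each such label has exactly one straight continuation. *Mark* the child of $Z_i$ that this continuation enters. At most $\beta|U|\le|U'|/h^2$ children are marked. So $Z_{i+1}$ is marked with probability at most $1/h^2$, and with probability at least $1-1/h$ none of $Z_2,\dots,Z_h$ is marked.

Assume this event, and consider the output path. All its prefixes are labels. Suppose its site in layer $2i+1$ is live. The preceding node is then a top junction of $Z_i$, and the site before that is live. The turn at this junction is not straight, since $Z_{i+1}$ is unmarked. Hence the live sites of the output are the sites of a zigzag, and its value is at most $2+2\log h$.

Since $f\le h/2$ always, the expected value is at most $2\log h+5/2$. This holds for every choice of the random bits, so it holds on some fixed instance when we average over them. The ratio there is at least $h/(4\log h+5)\ge c/(8\log c+10)$. ∎

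The graph and the value of $\mathrm{OPT}$ are the same for all outcomes, so revealing $\mathrm{OPT}$ does not help the search.

**Size Analysis.** Each step raises the number $M$ of first-layer sites to at most $(\beta hM)^{O(h^2)}$. Hence $n\le(2\beta)^{c^{O(c)}}$. For deterministic local searches, a tree of singly exponential size suffices.

**Theorem 2.** *For a deterministic local forward search of width $\beta$, the bound of Theorem 1 holds on an instance with $n\le4(\beta+1)^{h-1}+2$.*

*Proof.* Take a tree with $2h-1$ layers, directed toward a single site in the last layer. Each junction has $\beta+1$ in-neighbors, and each site outside the first layer has one. Add $v_s$ and $v_t$ as before, and let all sites be live. We declare one turn straight at each junction, layer by layer.

Consider a junction $u$. The tree path between two sites that can reach $u$ never uses the edge leaving $u$. So the values of $F$ on these sites are fixed by the choices in earlier layers. By locality, so are the labels at $u$. Some in-neighbor of $u$ is used by none of these labels, and we declare the turn from it straight.

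The output now follows a zigzag. Following straight turns backward from the last site gives a line. Lemma 3 completes the proof. ∎

Consequently, a deterministic local search with a better ratio on all graphs with at most $n$ nodes needs width greater than $((n-2)/4)^{1/(h-1)}-1$.

## VI. Matching Algorithm PairSearch

The algorithm rests on one consequence of submodularity and monotonicity:
$$f(X\cup Y)+f(X'\cup Y)\ \ge\ f(X\cup X')+f(Y).\tag{1}$$
If two prefixes $X,X'$ have a valuable union, then a good suffix $Y$ combines well with at least one of them. If no such pair arises along the optimal path, we will show that this path gains value slowly.

Fix a unit $\delta>0$.

**Definition 5. Seed.** *A seed at $v$ consists of a time $\tau$ and a nonempty set of labels at $v$, each of budget at most $\tau$.*

The procedure Grow takes a set $\Sigma$ of seeds, at most one per node. It returns a time $T(v)$ for every node. When $T(v)$ is finite, it also returns a path $A(v)$ from some seed to $v$. Ties are broken by a fixed order.

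**Algorithm 1: Grow$(k,\Sigma)$**

1. If $k=0$, run Dijkstra's algorithm from all seeds, each starting at its own time. Let $T(v)$ be the arrival time at $v$, and let $A(v)$ be the path in the resulting forest. Store $PA(v)$ for every label $P$ of the seed where $A(v)$ starts. Return $(T,A)$.
2. Compute $(T,A)=\mathrm{Grow}(k-1,\Sigma)$.
3. Call an edge $(u,v)$ *splitting* if $T(u)<\infty$ and $f(A(u)\cup A(v))\ge(k+1)\delta$.
4. For each node $v$ entered by a splitting edge, choose such an edge minimizing $T(u)+b(u,v)$. Let $X_v=A(v)$, and let $X'_v$ be $A(u)$ extended to $v$. Add to $\Sigma'$ a seed at $v$ with time $T(u)+b(u,v)$. Its labels, which are stored, are obtained by prefixing each of $X_v,X'_v$ with every label of the seed where it starts.
5. Compute $(T',A')=\mathrm{Grow}(k-1,\Sigma')$.
6. For each $z$ with $T'(z)<\infty$, let $v$ be the first node of $A'(z)$. Let $A''(z)$ be the more valuable of $X_vA'(z)$ and $X'_vA'(z)$. Return $(T',A'')$.

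**Lemma 5.** *The output $(T,A)$ of $\mathrm{Grow}(k,\Sigma)$ has the following properties.*

*(a) $T(v)\le T(u)+b(u,v)$ for every edge $(u,v)$.*

*(b) If $T(v)<\infty$, then $f(A(v))\ge k\delta$. Moreover, $PA(v)$ is a label of budget at most $T(v)$ for every label $P$ of the seed where $A(v)$ starts.*

*(c) If each seed has at most $p$ labels, the call stores at most $p(3^{k+1}-1)/2$ new labels per node. Each extends a label by one edge.*

*Proof.* The returned times always come from a run of Dijkstra's algorithm, which gives (a). We prove (b) and (c) by induction, the case $k=0$ being clear.

By (a) and (b) for the first call, Step 4 creates valid seeds. Also $f(X_v\cup X'_v)\ge(k+1)\delta$ and $f(A'(z))\ge(k-1)\delta$. By (1), the better path in Step 6 has value at least $k\delta$. The claim about labels follows from (b) for the second call, because the seed at $v$ contains the prefixed versions of both $X_v$ and $X'_v$.

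For (c), Step 4 stores at most $p$ new labels per node, namely one-edge extensions of labels $PA(u)$. The new seeds have at most $2p$ labels each. So the bound $pN_k$ holds with $N_0=1$ and $N_k=3N_{k-1}+1$. ∎

Fix an optimal path $\langle v_0,\dots,v_\ell\rangle$, where $\ell\le c+1$. Let $\tau_r$ be the budget of its prefix up to $v_r$. Put
$$w_r=f(\{v_r\}\mid\{v_0,\dots,v_{r-1}\})\le\mu,\qquad e(i,j)=\sum_{i<r\le j}(w_r-2\delta).$$

**Lemma 6.** *Let $k\le K$ and $\lambda=K\delta+\mu$. Suppose $\Sigma$ has a seed at $v_i$ with time at most $\tau_i$. Then there is an index $j$ with $i\le j\le\ell$ and $e(i,j)\le(2^k-1)\lambda$, such that either $j=\ell$ or $\mathrm{Grow}(k,\Sigma)$ returns $T(v_j)\le\tau_j$.*

*Proof.* For $k=0$ take $j=i$. For $k\ge1$, let $j_1$ be the index given by induction for the call in Step 2. If $j_1=\ell$, we are done. Otherwise, that call has $T(v_r)\le\tau_r$ for all $r\ge j_1$, by Lemma 5(a).

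Let $j_2$ be the first $r>j_1$ for which $(v_{r-1},v_r)$ is splitting, or $\ell$ if there is none. Write $A_r=A(v_r)$ and $z=j_2-j_1-1$. For $j_1<r<j_2$ we have
$$f(A_{r-1}\cup A_r)<(k+1)\delta\quad\text{and}\quad f(A_{r-1})\ge(k-1)\delta,$$
and hence $f(A_r\mid A_{r-1})<2\delta$. Since $v_r\in A_r$, submodularity gives, for $z\ge1$,
$$\sum_{j_1<r<j_2}w_r\le f(A_{j_1}\cup\dots\cup A_{j_2-1})\le(k+1)\delta+2\delta(z-1)=(k-1)\delta+2\delta z .$$
The bound on the sum is trivial for $z=0$. Adding $w_{j_2}\le\mu$ shows that $e(j_1,j_2)\le\lambda$.

If $j_2=\ell$, take $j=\ell$. Otherwise $\Sigma'$ has a seed at $v_{j_2}$ with time at most $\tau_{j_2}$, and induction for Step 5 supplies $j$. In both cases
$$e(i,j)\le2(2^{k-1}-1)\lambda+\lambda=(2^k-1)\lambda. \qquad ∎$$

PairSearch runs $\mathrm{Grow}(K,\Sigma)$ from the single seed $\langle v_s\rangle$ at time $0$. It does so for each $\delta=2^j\mu/(4(c+1))$ with integer $0\le j\le\log(c+2)$.

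It also runs a *fallback*. This stores at each node a shortest path from $v_s$, and a shortest such path that contains a node of value $\mu$. The fallback is Dijkstra's algorithm on two copies of $G$, and it yields a feasible path of value at least $\mu$. The output of PairSearch is the best feasible label at $v_t$.

**Theorem 3.** *For every integer $K\ge1$ with $K2^K\le c$, PairSearch is a deterministic local forward search of width $O(3^K\log c)$ and ratio at most $8(c+1)/K$. The largest such $K$ gives width $O(c^{1.59})$ and ratio $O(c/\log c)$.*

*Proof.* Everything computed at $v$ depends only on nodes that can reach $v$, so the search is local. Lemma 5(c) bounds its width.

Some guess satisfies $\mathrm{OPT}/(8(c+1))<\delta\le\mathrm{OPT}/(4(c+1))$. It suffices to find a feasible label of value $K\delta$. If $\mu\ge K\delta$, the fallback provides one. If $T(v_t)\le\Delta$, Lemma 5(b) provides one.

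Suppose neither holds. Then $T(v_j)>\tau_j$ for every $j$, by Lemma 5(a). So Lemma 6 with $i=0$ yields $j=\ell$. Using $w_0\le\mu\le\lambda<2K\delta$, we get
$$\mathrm{OPT}\le2\delta(c+1)+2^K\lambda<2\delta(c+1)+2c\delta<4\delta(c+1),$$
a contradiction.

Finally, the largest admissible $K$ is $\Theta(\log c)$. It satisfies $3^K\le(c/K)^{\log3}$, and $1<\log3<1.59$. ∎

**Complexity Analysis.** Each guess uses $2^K\le c$ shortest-path computations and $O(2^K|E|)$ oracle calls. The running time is polynomial in $c$ and the size of $G$.

## VII. Coverage Functions

A coverage function has the form $f(S)=\nu\big(\bigcup_{v\in S}\mathcal K(v)\big)$, where $\mathcal K(v)$ is a set of keywords and $\nu$ is a nonnegative weight on keywords. The most diversified path query of [1] has uniform weights. The most influential path query also has this form: use one keyword for each user and each set of locations that the user might visit, weighted by its probability.

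### A. Lower Bound

**Theorem 4.** *For every $c\ge3$ and $\beta\ge1$, every randomized forward search of width $\beta$ has ratio at least $\sqrt c/6$ on some layered instance whose objective is a coverage function with uniform weights.*

*Proof.* Put $D_c=1$ and $D_i=\beta c^3D_{i+1}c^{D_{i+1}}$ for $i<c$. A *box* with direction set $I$ is a coset, in $(\mathbb Z/c\mathbb Z)^{D_1}$, of the subgroup generated by the unit vectors $e_j$ with $j\in I$.

The whole space is the only box of level 1. A box of level $i<c$ has $D_i$ directions, which we split into blocks of size $D_{i+1}$. Its *children*, of level $i+1$, are all boxes inside it whose direction set is one of these blocks.

Layer $i$ consists of the pairs $(Z,x)$, where $Z$ is a box of level $i$ and $x\in Z$. There is an edge from $(Z,x)$ to $(Z',x+e_j)$ whenever $Z'$ is a child of $Z$ that contains $x$ and has direction $j$. Join $v_s$ to layer 1, and layer $c$ to $v_t$.

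Choose a chain $Z_1,\dots,Z_c$ by repeatedly taking a uniformly random child. The nodes $(Z_i,x)$ are *live*, and have keywords
$$\big\{(\xi,\ \langle\xi,x\rangle\bmod c):\ \xi\in\{-1,1\}^{D_1}\big\}.$$
Other nodes have no keywords. Each keyword has weight $2^{-D_1}$, so $\mu=1$ and $f\le c$. Let $j$ be the only direction of $Z_c$, and let $x\in Z_c$. The path through the nodes $(Z_i,x+(i-1)e_j)$ covers every keyword, so $\mathrm{OPT}=c$.

Fix the random bits. The labels in layer $i$ are determined by $Z_1,\dots,Z_i$. Let a label at $(Z_i,x)$ mark each child of $Z_i$ that contains $x$ and has a direction already used by that label. Each label marks at most $c$ children, so at most $\beta c\cdot c^{D_i}$ children are marked. There are $(D_i/D_{i+1})\,c^{D_i-D_{i+1}}$ children in all. Thus $Z_{i+1}$ is marked with probability at most $1/c^2$.

With probability at least $1-1/c$, no box of the chain is marked. The live nodes of the output form an initial segment, and in this event its steps have distinct directions. For uniformly random $\xi$, the quantity $\langle\xi,x\rangle$ therefore changes along the segment by a simple random walk $S_k$ with fewer than $c$ steps.

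The value of the output is the expected number of residues visited. By Doob's $L^2$ inequality, this is at most $1+2\,\mathbb E\max_k|S_k|\le1+4\sqrt c$. The overall expected value is thus at most $2+4\sqrt c\le6\sqrt c$. Averaging as in Theorem 1 completes the proof. ∎

### B. Matching Algorithm BundleSearch

Let $m=(c+1)(c+2)$ and $\varepsilon=\mu/(c+1)$. Norms and integrals below are with respect to $\nu$.

**Definition 6. Bundle.** *A bundle is a list $P_1,\dots,P_m$ of paths from $v_s$ to a common node. Its profile $p(x)$ is the fraction of these paths that cover keyword $x$. Its potential is*
$$\Phi(p)=\int(2p-p^2)\,d\nu=\frac1{m^2}\sum_{i,j}f(P_i\cup P_j),$$
*and its level is $\lfloor\Phi(p)/\varepsilon\rfloor$.*

The potential can be computed with the value oracle. It is monotone in $p$ and satisfies $\|p\|^2\le\Phi(p)\le2\max_if(P_i)$. Moreover,
$$\Phi\Big(\frac{p+p'}2\Big)=\frac{\Phi(p)+\Phi(p')}2+\frac{\|p-p'\|^2}4.\tag{2}$$

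Take two bundles $B,B'$ at the same node whose paths have value at most $\mathrm{OPT}$, and let $\bar p$ be their average profile. Draw $m$ of their $2m$ paths independently and uniformly. The expected potential of the sample is
$$\Phi(\bar p)-\frac1m\int\bar p(1-\bar p)\,d\nu\ \ge\ \Phi(\bar p)-\frac{\mathrm{OPT}}m\ \ge\ \Phi(\bar p)-\varepsilon.\tag{3}$$
The method of conditional expectations finds a sample with at least this potential, using only the values $f(P\cup P')$. Call it $\mathrm{Mix}(B,B')$.

**Algorithm 2: BundleSearch**

1. At time $0$, a bundle of $m$ copies of $\langle v_s\rangle$ arrives at $v_s$. Handle arrivals in order of time, with ties broken by a fixed order.
2. The first bundle to arrive at $v$ becomes its *current* bundle $C_v$. After every arrival, repeat the following while possible. Find a bundle $B$ that has arrived at $v$ such that $B$ or $\mathrm{Mix}(B,C_v)$ has a higher level than $C_v$, and make that higher bundle current.
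3. Whenever a bundle becomes current at $u$ at time $\tau$, store its paths. For each edge $(u,v)$ with $\tau+b(u,v)+\mathrm{dist}(v,v_t)\le\Delta$, let its extension by that edge arrive at $v$ at time $\tau+b(u,v)$. Here $\mathrm{dist}$ is the shortest-path budget.
4. Run the fallback of Section VI, and return the best feasible label at $v_t$.

**Theorem 5.** *For coverage functions, BundleSearch is a deterministic local forward search of width $O(c^4)$ and ratio at most $1+12\sqrt{c+1}$.*

*Proof.* Every path in a bundle can be completed to a feasible path, so its value is at most $\mathrm{OPT}$. Thus (3) applies, and all levels are at most $2m$. At most $2m+1$ bundles ever become current at a node, which gives the width. As before, the computation at $v$ involves $f$ only on nodes that can reach $v$.

Let $a\ge\mu$ be the returned value, and take $v_r$ and $\tau_r$ as in Section VI. Let $p_r$ and $j_r$ be the profile and level of the current bundle at $v_r$, once all arrivals up to time $\tau_r$ have been handled.

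The extension of the bundle with profile $p_{r-1}$ arrives at $v_r$ by time $\tau_r$, and its profile is at least $p_{r-1}$ pointwise. Step 2 therefore ensures $j_r\ge j_{r-1}$. By (3) and monotonicity, it also ensures
$$\Phi\big((p_{r-1}+p_r)/2\big)<(j_r+2)\varepsilon .$$
Now (2) gives $\|p_r-p_{r-1}\|^2\le2(j_r-j_{r-1})\varepsilon+8\varepsilon$. Since $j_\ell\varepsilon\le\Phi(p_\ell)\le2a$, summing yields
$$\sum_{r=1}^{\ell}\|p_r-p_{r-1}\|^2\le4a+8\mu\le12a .$$
Also $\|p_r\|^2\le(j_\ell+1)\varepsilon\le3a$ for every $r$.

Every keyword $x$ of $v_r$ has $p_r(x)=1$. So every keyword of the optimal path satisfies
$$1\le p_0(x)^2+\sum_{r=1}^{\ell}\big|p_r(x)^2-p_{r-1}(x)^2\big| .$$
We have $\|p_0\|^2=f(\{v_s\})\le a$. Integrating and applying the Cauchy–Schwarz inequality twice gives
$$\mathrm{OPT}\le a+\sum_{r=1}^{\ell}\|p_r-p_{r-1}\|\,\|p_r+p_{r-1}\|\le a+2\sqrt{3a}\,\sqrt{12a(c+1)}=a\big(1+12\sqrt{c+1}\big).\qquad ∎$$

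**Complexity Analysis.** Each edge carries $O(c^2)$ bundles, and each node changes its current bundle $O(c^2)$ times. The running time is polynomial in $c$ and the size of $G$, and the keyword sets need not be given explicitly.

## VIII. Conclusion

For forward searches whose width is independent of the graph size, the best possible ratio is $\Theta(c/\log c)$ for monotone submodular objectives and $\Theta(\sqrt c)$ for coverage objectives. Width polynomial in $c$ attains both, and no larger function of $c$ improves their order. A dominance rule with a stronger guarantee must let its label count or its ratio grow with $n$, or must use objective values from further ahead. The exact trade-off for small widths, and the exact dependence on $n$ for randomized searches, remain open.
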